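# Transition or Emission? Data-Driven Attribution of Changes in (Hidden) Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A change in a hidden Markov model (HMM) may affect the transition kernel or the emission probability. This paper asks whether a data-driven detector can tell which. The hidden state space is unrestricted, and the detector has only a reference sequence and a uniform ergodicity bound. An emission change can never be certified. For transition changes there is a dichotomy. If one admissible hidden chain can generate both the pre- and post-change observations, the delay is at least the average run length (ARL) minus one. Otherwise, a single kernel-based test has delay logarithmic in the ARL. The second case occurs even when both chains satisfy the assumed bound, and for walks on dense regular graphs without twins it occurs exactly when the graphs are non-isomorphic. If both chains satisfy the bound $R\lambda^t$, the assumed constant at which attribution becomes impossible lies between $2R-e/\lambda$ and $2R$. Finally, one hidden chain of rate $\lambda_0$ can generate all HMMs with bound $R\lambda^t$, $R\ge1$, if and only if $\lambda_0>\lambda$.

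## I. Introduction

Quickest change detection (QCD) concerns a stream of observations whose law changes at an unknown time. A detector is judged by its worst-case average detection delay (WADD), subject to a lower bound $\psi$ on its ARL to false alarm [2], [3]. Zhang, Sun, Herrera and Zou [1] study this problem for HMMs with general state space. Their test has no model. It uses a reference sequence, and it is tuned with the ergodicity constants of the hidden chain.

In [1], the change may affect the transition kernel, the emission probability, or both, and the test treats these cases alike. In a power system, however, the first is a fault in the plant and the second is a fault in the sensor. We ask whether there is a test that responds to the first and ignores the second.

At first sight there is none. One can run the two hidden chains side by side and let the sensor switch from one to the other, which explains any change as a sensor fault. But this product chain may violate the ergodicity bound. The question is therefore whether two processes can be driven by one hidden chain without a loss in mixing.

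### A. Related Works

Model-based QCD in HMMs is studied in [4]. Kernel tests with delay $\mathcal O(\log\psi)$ are given in [1], [5] for (hidden) Markov models, and in [6] for processes with summable $\phi$-mixing coefficients. Composite hypotheses for Markov data are treated in [7], [8]. These works do not consider an arbitrary emission change over an unrestricted hidden chain as a nuisance.

Change isolation among known models goes back to [9]. For linear systems, [10] detects changes in the poles while ignoring changes in the excitation. A recent benchmark for separating process and instrument faults is [11]. For finite-state HMMs, the transition matrix is identifiable under rank conditions [12], [13]. Such conditions are not available in the setting of [1].

We borrow several tools. The block CuSum statistic and its bias bound come from [1], and testing by distance to a closed set of processes appears in [14]. We use fractional overlays of graphs [15] and the Cauchy–Schwarz argument for quasi-randomness [16]. The construction in Section V builds on splitting and backward coupling [17], [18]. The additional point there is to serve a whole class of chains at once, at the best possible rate.

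### B. Major Contributions

We characterize the changes that can be attributed to the transition kernel, and give one test that detects all of them with delay $\mathcal O(\log\psi)$ (Theorem 1). This order cannot be improved in general (Theorem 2).

For Markov models, we show that an ergodicity bound can replace a bound on the number of hidden states. For walks on dense regular graphs without twins, every change other than a relabeling is attributable (Theorem 3). We also determine, up to an additive $e/\lambda$, how loose the assumed constant may be before every change within the class can be blamed on the sensor (Theorem 4).

For HMMs, we construct one hidden chain that generates the whole class by varying only the emission probability, and we find its optimal rate (Theorem 5). Under a minorization assumption, we give an explicit necessary and sufficient condition for attribution (Theorem 6). We are not aware of earlier attribution results for an unrestricted hidden state space.

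## II. Problem Formulation

*Hidden Markov Models*: The state $X_t$ lies in a standard Borel space $\mathcal X$ and has transition kernel $P$ with invariant law $\pi_P$. The observation $X_t'\sim P'(\cdot|X_t)$ lies in a compact metric alphabet $\mathcal A$. The *output* $\mathsf P$ of the model is the law of the stationary observation sequence, and $\mathsf P_i$ is the law of $i$ consecutive observations.

*Markov Models*: This is the special case $X_t'=X_t$.

Let $\|\cdot\|\in[0,1]$ denote total variation distance, and put
$$d_P(t)=\sup_x\|P^t(x,\cdot)-\pi_P\|.$$
Let $\mathcal K(R,\lambda)$, with $0<\lambda<1$, be the class of kernels, on any state space, such that $d_P(t)\le R\lambda^t$ for all $t\ge1$. This is the assumption of [1]. We write $\Pi$ for the kernel whose rows all equal the invariant law under discussion.

A *scenario* is a tuple $\theta=(P,P',Q,Q')$ with outputs $\mathsf P$ and $\mathsf Q$. The system follows $(P,P')$ at times $t<\tau$ and $(Q,Q')$ at times $t\ge\tau$. An independent reference system $(Y_t,Y_t')$ always follows $(P,P')$. A stopping time $T$ may use only $\{X_t',Y_t'\}$. As in [1], the filtration $\mathcal F_t$ also contains the hidden states.

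The detector assumes that the pre-change kernel lies in $\mathcal K(R_0,\lambda_0)$. An alarm is false whenever the transition kernel has not changed. Accordingly, define
$$\mathrm{ARL}(T)=\inf_{\theta:\ Q=P\in\mathcal K(R_0,\lambda_0)}\ \inf_{1\le\tau\le\infty}\mathbb E^\theta_\tau[T],$$
$$\mathrm{WADD}_\theta(T)=\sup_{1\le\tau<\infty}\operatorname{ess\,sup}\mathbb E^\theta_\tau[(T-\tau)^+|\mathcal F_{\tau-1}].$$
Both are taken in the worst case over the initial states $X_0,Y_0$. We seek a small WADD subject to $\mathrm{ARL}(T)\ge\psi\ge1$.

The reverse problem, certifying an emission change, has no solution. Take $(X_t,X_t')$ as the state and its second coordinate as the observation. This preserves the law of the data and the functions $d_P,d_Q$, and the emission probability no longer changes.

We call a pair $(\mathsf P,\mathsf Q)$ *maskable* if there are one kernel $W\in\mathcal K(R_0,\lambda_0)$ and two emission probabilities $W',W''$ such that $(W,W')$ has output $\mathsf P$ and $(W,W'')$ has output $\mathsf Q$. Let $\mathcal J=\mathcal J(R_0,\lambda_0)$ be the set of maskable pairs.

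### A. Maximum Mean Discrepancy

For each $i$, fix a continuous characteristic kernel $0\le k_i\le1$ on $\mathcal A^i$. Let $D\le\sqrt2$ be the associated maximum mean discrepancy [19]. The mean embedding is a continuous injection on a compact set of measures, so $D$ metrizes weak convergence. Define
$$\Delta_i(F,G)=\inf_{(\mathsf U,\mathsf V)\in\mathcal J}\max\{D(F,\mathsf U_i),D(G,\mathsf V_i)\}.$$
Then $0\le\Delta_i\le2$, and the triangle inequality gives
$$|\Delta_i(F,G)-\Delta_i(\bar F,\bar G)|\le D(F,\bar F)+D(G,\bar G).\tag{1}$$

## III. A Test That Ignores Emission Changes

We run block CuSum tests indexed by $j=1,2,\ldots$ in parallel. Test $j$ uses an order $i=i(j)\le j$, chosen so that every order occurs infinitely often. Put
$$\Sigma_0=\frac{R_0}{1-\lambda_0},\qquad n_j=\lceil16j^2(j+\Sigma_0)\rceil,\qquad m_j=n_j+i-1.$$
Split both sequences into disjoint blocks of length $m_j$, numbered $t=0,1,\ldots$. Let $F^t_{X'}$ and $F^t_{Y'}$ be the empirical laws of the $n_j$ windows of length $i$ in block $t$. Define
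$$S^j_t=\Delta_i(F^t_{Y'},F^t_{X'})-\frac2j,\qquad c_j=2+\frac j2\log(8j^2\psi),$$
$$T_j=\inf\Big\{m_j(t+1):\max_{0\le s\le t}\sum_{r=s}^tS_r^j>c_j\Big\},\qquad T^*=\min_jT_j.\tag{2}$$
Only finitely many tests have completed a block at any given time.

**Theorem 1.** *The stopping time in (2) satisfies $\mathrm{ARL}(T^*)\ge\psi$. Let $\theta$ be a scenario in which $P$ and $Q$ are uniformly ergodic, with any constants.*

*(a) If $(\mathsf P,\mathsf Q)\notin\mathcal J$, then $\mathrm{WADD}_\theta(T^*)=\mathcal O(\log\psi)$ as $\psi\to\infty$.*

*(b) If $(\mathsf P,\mathsf Q)\in\mathcal J$, then every $T$ with $\mathrm{ARL}(T)\ge\psi$ has $\mathrm{WADD}_\theta(T)\ge\psi-1$.*

*Proof.* Suppose first that $Q=P\in\mathcal K(R_0,\lambda_0)$. Both $(\mathsf P,\mathsf P)$ and $(\mathsf P,\mathsf Q)$ lie in $\mathcal J$. By (1) and Proposition 1 (Appendix A), every block not containing $\tau$ satisfies
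$$\mathbb E[S_t^j|\mathcal F_{m_jt}]\le\frac1j-\frac2j=-\frac1j.$$
With $q=2/j$, Hoeffding's lemma gives
$$\mathbb E[e^{qS_t^j}|\mathcal F_{m_jt}]\le e^{-q/j+q^2/2}=1.$$
The block containing $\tau$ contributes at most $2$ to any sum. By the maximal inequality for nonnegative supermartingales, the sums starting at a given block ever exceed $c_j$ with probability at most $e^{-q(c_j-2)}=1/(8j^2\psi)$. Hence
$$\mathbb P(T^*\le2\psi)\le\sum_j\frac{2\psi}{8j^2\psi}<\frac12,$$
and $\mathbb E[T^*]\ge\psi$.

For (a), Proposition 2 (Appendix B) gives an order $i$ with $\Delta_i(\mathsf P_i,\mathsf Q_i)>0$. Let $\Sigma$ bound both $\sum_td_P(t)$ and $\sum_td_Q(t)$. If $i(j)=i$, every block starting at or after $\tau$ satisfies
$$\mathbb E[S_t^j|\mathcal F_{m_jt}]\ge\gamma_j:=\Delta_i(\mathsf P_i,\mathsf Q_i)-\frac2j-4\sqrt{\frac{j+\Sigma}{n_j}}.$$
Fix such a $j$ with $\gamma_j>0$. The increments are at most $2$. By optional stopping, the expected number of these blocks needed to exceed $c_j$ is at most $(c_j+2)/\gamma_j$. Thus
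$$\mathrm{WADD}_\theta(T^*)\le m_j\Big(1+\frac{c_j+2}{\gamma_j}\Big)=\mathcal O(\log\psi).$$

For (b), take $\tau=1$ and average over independent $X_0\sim\pi_Q$ and $Y_0\sim\pi_P$. The data then have law $\mathsf Q\otimes\mathsf P$. The scenario $(W,W',W,W'')$ with $\tau=1$ and stationary initial states gives the same law. Under this law, $\psi\le\mathbb E[T]\le1+\mathrm{WADD}_\theta(T)$. ∎

The next theorem shows that the logarithmic order is necessary.

**Theorem 2.** *Let $R_0\ge1$, let $\mathcal X$ and $\mathcal A$ be finite, and let $P,Q$ be irreducible. Suppose that $\mathsf P$ gives positive probability to every word. If $\mathrm{ARL}(T)\ge\psi$, then*
$$\mathrm{WADD}_\theta(T)\ge(1-o(1))\frac{\log\psi}{2\log(1/\lambda_0)}.$$

*Proof.* Assume $w=\mathrm{WADD}_\theta(T)<\infty$ and put $n=\lfloor w\rfloor+2$. Consider any observed history on which $T$ has not stopped. It has positive pre-change probability for some initial states. By Markov's inequality, there are therefore states $x,y$ with the following property. If the history is continued by $(Q,Q')$ from $x$, and its reference by $(P,P')$ from $y$, then $T$ stops within $n$ samples with probability at least $1-w/n\ge1/n$.

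Let $W=\lambda_0(P\otimes Q)+(1-\lambda_0)\Pi$, so that $d_W(t)\le\lambda_0^t$. Let $W'$ apply $P'$ to the first coordinate, let $W''$ apply $Q'$ to the second, and switch emissions at time $1$.

Put $\kappa=(1-\lambda_0)\min_x\min\{\pi_P(x),\pi_Q(x)\}$. In each system, consider one step of $\Pi$ followed by $n-1$ steps of $P\otimes Q$. This shows that, from any hidden states, the law of the next $n$ samples dominates $\kappa^2\lambda_0^{2n}$ times the continuation above. Each period of $n$ samples thus raises an alarm with conditional probability at least $\kappa^2\lambda_0^{2n}/n$. Hence $\psi\le n^2\kappa^{-2}\lambda_0^{-2n}$. ∎

It remains to understand which pairs are maskable.

## IV. Markov Models

A post-change Markov chain that visibly violates the assumed bound is not maskable. This section treats the less obvious case in which both chains satisfy it.

For finite chains $P,Q$, define
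$$\omega_t=\max_\mu\sum_{x,y,x',y'}\mu(x,y)\mu(x',y')\,\mathbf 1\{P^t(x,x')>0,\ Q^t(y,y')>0\},$$
where $\mu$ ranges over couplings of $\pi_P$ and $\pi_Q$. This measures how well the possible transitions of the two chains can be aligned.

**Lemma 1.** *If $1-\omega_t>R_0\lambda_0^t$, then $\Delta_{t+1}(\mathsf P_{t+1},\mathsf Q_{t+1})>0$. In particular, $(\mathsf P,\mathsf Q)$ is not maskable.*

*Proof.* Take $W\in\mathcal K(R_0,\lambda_0)$ and emissions $W',W''$. Let $\epsilon$ be the sum of the total variation distances from their marginals of order $t+1$ to $\mathsf P_{t+1}$ and $\mathsf Q_{t+1}$. Run $W$ in stationarity. At each time $s$, emit $U_s$ by $W'$ and $V_s$ by $W''$, independently given the states. The event
$$\{P^t(U_0,U_t)>0,\ Q^t(V_0,V_t)>0\}$$
has probability at least $1-\epsilon$.

Let $\nu$ be the law of $(U_0,V_0)$. The joint law of $(U_0,V_0)$ and $(U_t,V_t)$ is within $d_W(t)$ of $\nu\otimes\nu$. Correcting each marginal of $\nu$ by a maximal coupling gives a coupling $\mu$ of $\pi_P,\pi_Q$ with $\|\mu-\nu\|\le\epsilon$. Therefore
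$$1-\epsilon\le d_W(t)+2\epsilon+\omega_t.$$
So $\epsilon\ge(1-\omega_t-R_0\lambda_0^t)/3$ for every choice of $W,W',W''$. On a finite alphabet, $D$ and total variation induce the same topology, which proves the claim. ∎

Fix $0<\beta<1/2$. Consider directed graphs on $n$ vertices, with loops allowed, whose in- and out-degrees all equal $(1-\beta)n$. Two vertices are *twins* if they have the same in-neighbors and the same out-neighbors.

The simple random walk on such a graph has uniform invariant law and $d(1)=\beta$. Any two rows of its kernel are within $\beta/(1-\beta)$ in total variation. By contraction, the walk lies in $\mathcal K(R_0,\lambda_0)$ for
$$R_0=1-\beta,\qquad\lambda_0=\frac{\beta}{1-\beta}.\tag{3}$$
These constants depend only on the edge density.

**Theorem 3.** *Let $P,Q$ be the walks on two such graphs, neither of which has twins. Under (3), the pair $(\mathsf P,\mathsf Q)$ is maskable if and only if the graphs are isomorphic. If they are not, then $\Delta_2(\mathsf P_2,\mathsf Q_2)>0$.*

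*Proof.* If the graphs are isomorphic, take $W=P$, let $W'$ be the identity, and let $W''$ be the isomorphism.

Conversely, let $g,g'$ be the adjacency indicators. Under $\mu\otimes\mu$, each equals $1$ with probability $1-\beta$. Hence
$$1-\omega_1=\beta+\tfrac12\min_\mu(\mu\otimes\mu)\{g(x,x')\ne g'(y,y')\}.$$
Since $R_0\lambda_0=\beta$, Lemma 1 applies unless this minimum is zero.

If it is zero, some $\mu$ has $g(x,x')=g'(y,y')$ for all $(x,y),(x',y')$ in its support. Every vertex occurs in that support, so two vertices paired with the same vertex are twins. The support is therefore the graph of a bijection, and this bijection is an isomorphism. ∎

Thus second-order statistics exclude every sensor explanation, however many hidden states it uses.

We next allow the assumed bound to be loose. Let $R^*$ be the infimum of those $R_0$ for which, on every finite alphabet, any two HMMs with kernels in $\mathcal K(R,\lambda)$ have their pair of outputs in $\mathcal J(R_0,\lambda)$.

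**Theorem 4.** *For all $R\ge1$ and $0<\lambda<1$,*
$$R^*>R\qquad\text{and}\qquad 2R-\frac e\lambda\le R^*\le2R.$$
*If $R=1$, then $R^*\ge2-\lambda$. The lower bounds hold already for finite Markov models with a common invariant law.*

*Proof.* The upper bound follows from $d_{P\otimes Q}\le d_P+d_Q$.

For the lower bounds, let $\ell\ge1$ be the least integer with $R\lambda^\ell<1$. Put $f_\beta(j)=1-(1-\beta)^j$, and let $\beta_*$ be the largest $\beta$ such that
$$f_\beta(j)\le R\lambda^{2\ell-j}\qquad\text{for all }1\le j\le\ell.\tag{4}$$
Fix a $j$ for which equality holds at $\beta_*$. Put $t=2\ell-j$ and $\delta=R\lambda^t<1$. We show that
$$R^*\ge R(2-\delta).\tag{5}$$

Take a rational $0<\beta\le\beta_*$ and positive integers $M,N$ such that $\beta M,\beta N$ are integers. A symbol is a tuple $Z=(v,B,\tilde v,\tilde B)$. Here $v\in[M]$, $\tilde v\in[N]$, and $B\subset[M]$, $\tilde B\subset[N]$ have sizes $\beta M$, $\beta N$. The state consists of the last $\ell$ symbols.

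Under $P$, the coordinate $v_s$ of the new symbol is uniform on $[M]\setminus B_{s-\ell}$. Under $Q$, the coordinate $\tilde v_s$ is uniform on $[N]\setminus\tilde B_{s-\ell}$. In each case the other three coordinates are independent and uniform.

Symbols in different residue classes modulo $\ell$ evolve independently, and two steps within a class produce a uniform symbol. So, for $0\le r\le\ell$, the state at time $2\ell-r$ is uniform subject to $r$ independent constraints imposed by the initial state. Both invariant laws are therefore uniform, and
$$d_P(2\ell-r)=d_Q(2\ell-r)=f_\beta(r).$$
Both functions vanish from time $2\ell$ on, and $R\lambda^s\ge1$ for $s<\ell$. By (4), $P,Q\in\mathcal K(R,\lambda)$.

Let $g(x,x')=\mathbf 1\{P^t(x,x')>0\}$ and $g'(y,y')=\mathbf 1\{Q^t(y,y')>0\}$. For any coupling $\mu$, both have mean $p=(1-\beta)^j$ under $\mu\otimes\mu$. Listing the values of the $j$ constrained coordinates writes $g$ as a sum of $M^j$ products $\phi(x)\chi(x')$ of indicators.

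For each product, replace $\phi(x)$ by its conditional mean given the $j$ relevant sets in $y$. Replace $\chi(x')$ by its conditional mean given the $j$ relevant points in $y'$. Proposition 3 (Appendix C) then gives $|\mathbb E[\phi\chi(g'-p)]|\le\epsilon_N$, where $\epsilon_N\to0$ does not depend on $\mu$. Hence
$$\omega_t\le p^2+M^j\epsilon_N.$$
Let $N\to\infty$ and then $\beta\to\beta_*$. The resulting lower bound on $1-\omega_t$ tends to $1-(1-\delta)^2=R(2-\delta)\lambda^t$. Lemma 1 now proves (5).

Since $\delta<1$, we have $R^*>R$. If $R=1$, then $\ell=j=1$ and $\delta=\lambda$. In general,
$$R\delta=(R\lambda^\ell)^2\lambda^{-j}<\lambda^{-j}.$$
If $j\ge2$, concavity and (4) give
$$(1-1/j)f_{\beta_*}(j)\le f_{\beta_*}(j-1)\le\lambda f_{\beta_*}(j).$$
Thus $\lambda^{j-1}\ge(1-1/j)^{j-1}>1/e$. The bound $\lambda^{j-1}>1/e$ also holds for $j=1$, so $R\delta<e/\lambda$. ∎

In the worst case, then, running the two chains side by side is nearly the fastest-mixing way to imitate a transition change.

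## V. Hidden Markov Models

The product construction depends on the two models, and its bound worsens with each further change that it must imitate. We now ask whether one hidden chain can serve for all models. Call a uniformly ergodic kernel $W$ *universal* for $\mathcal K(R,\lambda)$ if every output of a kernel in that class, on any alphabet, is an output of $W$.

**Theorem 5.** *Let $R\ge1$ and $0<\lambda,\lambda_0<1$. A universal kernel with $d_W(t)=\mathcal O(\lambda_0^t)$ exists if and only if $\lambda_0>\lambda$. Every universal kernel satisfies*
$$d_W(t)\ge(1-\lambda)\,t\,\lambda^{t-1}\qquad\text{for all }t\ge1.\tag{6}$$

*Proof.* Fix $\lambda<\lambda_1<\lambda_0$. By Proposition 4 (Appendix D), there is an $L\ge2$ with the following property. For every $P\in\mathcal K(R,\lambda)$ and $n\ge L$, some probability measure $\nu_n$ satisfies
$$P^n(x,\cdot)\ge(1-\lambda_1^n)\nu_n\qquad\text{for all }x.$$
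Proposition 5 (Appendix E) gives a random length $\Theta\in[L,L']$ whose renewal probabilities satisfy $r_n=r+\mathcal O(\lambda_1^n)$, where $r=1/\mathbb E\Theta$.

*Construction.* Tile the integers by a stationary renewal sequence of blocks with lengths distributed as $\Theta$. Independently given the lengths, mark a block of length $n$ as *good* with probability $1-\lambda_1^n$, and as *bad* otherwise. Give each block an independent uniform seed.

The state $Z_t$ lists the lengths, marks and seeds of consecutive blocks. The list begins with the last good block strictly before the current block, and ends with the current block. The state also records the position of $t$ in the current block.

When a block ends, we append a fresh one. If the finished block is good, we delete all blocks before it. This defines a Markov kernel $W$ that does not depend on $P$.

*Mixing.* Given a renewal at time $t-n$, let $\kappa_n$ be the law of $Z_t$ restricted to the event that its list starts at that renewal. On this event, the intermediate blocks are all bad and cover at least $n-2L'$ steps. So the total mass satisfies $|\kappa_n|\le\lambda_1^{n-2L'}$. The invariant law is $\pi_W=r\sum_n\kappa_n$.

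From any initial state $z$, the current block ends at a time $s<L'$, and later blocks are fresh. Hence
$$W^t(z,\cdot)\ge\sum_{n\le t-s}r_{t-s-n}\kappa_n.$$
Uniformly in $z$, it follows that
$$\|W^t(z,\cdot)-\pi_W\|\le\sum_{n\le t-s}|r-r_{t-s-n}|\,|\kappa_n|+r\sum_{n>t-s}|\kappa_n|=\mathcal O(t\lambda_1^t)=\mathcal O(\lambda_0^t).$$

*Universality.* Fix $P\in\mathcal K(R,\lambda)$. Suppose a block of length $n$ is entered from state $x$. Use its seed to draw the endpoint from $\nu_n$ if the block is good, without using $x$. If it is bad, draw the endpoint from
$$\lambda_1^{-n}\big(P^n(x,\cdot)-(1-\lambda_1^n)\nu_n\big).$$
Use an independent part of the seed to fill in the interior from the $P$-bridge between the two endpoints. These draws can be made measurably on a standard Borel space.

Every list begins with a good block, so the resulting state $X_t$ is a function of $Z_t$. Given the block lengths, $\{X_t\}$ is a two-sided $P$-chain. It is stationary by uniform ergodicity. Composing this function with $P'$ gives the required emission probability.

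*Lower bound.* Fix a rational $0<\beta<\lambda$. Consider states $(v,B)$ with $v\in[N]$, $B\subset[N]$ and $|B|=\beta N$. Let $P_0$ draw the new point uniformly outside $B$, and the new set uniformly and independently. Then $d_{P_0}(1)=\beta$ and $P_0^2=\Pi$.

Define $\rho$ by $\rho+(1-\rho)\beta=\lambda$, and put $P=\rho I+(1-\rho)P_0$. With $p=t\rho^{t-1}(1-\rho)$,
$$P^t-\Pi=\rho^t(I-\Pi)+p(P_0-\Pi).$$
Hence $d_P(t)\le\rho^t+p\beta\le\lambda^t$, so $P\in\mathcal K(R,\lambda)$. In stationarity, $\mathbb P(v_t\in B_0)=\beta(1-p)$.

Let $W$ be universal, and choose an emission probability that generates this chain. Let $b_N(z,z')$ be the probability that the point emitted from $z'$ lies in the set emitted independently from $z$. Its mean under $\pi_W^{\otimes2}$ is $\beta$.

Let $\Gamma$ be the stationary law of $(Z_0,Z_t)$, and let $w\in[0,1]$ be the density of $(\pi_W^{\otimes2}-\Gamma)_+$ with respect to $\pi_W^{\otimes2}$. Then $w$ does not depend on $N$, its integral is at most $d_W(t)$, and
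$$\beta p=\int b_N\,d(\pi_W^{\otimes2}-\Gamma)\le\int b_Nw\,d\pi_W^{\otimes2}.$$

Conditioning on the emitted set and point, Proposition 3 shows that the integral of $(b_N-\beta)\phi(z)\chi(z')$ tends to zero for all bounded $\phi,\chi$. Such products span a dense subspace of $L^2(\pi_W^{\otimes2})$, and $0\le b_N\le1$. So $b_N\to\beta$ weakly, and $p\le d_W(t)$. Letting $\beta\to0$ proves (6), which excludes $\lambda_0\le\lambda$. ∎

If the hidden kernel is this $W$, even exact knowledge of it does not help. Any sequence of outputs from the class could be produced by sensor faults alone.

We finish with a case in which maskability is explicit for all HMM outputs. For $0<\epsilon<1$, let $\mathcal D(\epsilon)\subset\mathcal K(1,1-\epsilon)$ consist of the kernels with $W(x,\cdot)\ge\epsilon\pi_W$ for all $x$. Let $\mathcal A$ be finite. For a nonempty word $w$, define
$$C_{\mathsf P}(w)=\sum_{k\ge1}(-\epsilon)^{k-1}\sum_{w=w_1\cdots w_k}\mathsf P(w_1)\cdots\mathsf P(w_k),$$
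where the inner sum is over factorizations into nonempty words. At $\epsilon=1$, this formula gives the Boolean cumulants of [20].

**Theorem 6.** *A kernel in $\mathcal D(\epsilon)$ can generate both $\mathsf P$ and $\mathsf Q$ if and only if $C_{\mathsf P}(w)\ge0$ and $C_{\mathsf Q}(w)\ge0$ for every $w$.*

*Proof.* Let $(W,W')$ be any model with output $\mathsf P$, and let $E_a$ denote multiplication by $W'(a|\cdot)$. Expanding $K=W-\epsilon\Pi$ gives
$$C_{\mathsf P}(a_1\cdots a_n)=\pi_WE_{a_1}KE_{a_2}\cdots KE_{a_n}\mathbf 1.\tag{7}$$
If $W\in\mathcal D(\epsilon)$, then $K\ge0$. This proves necessity.

For any model, $K\mathbf 1=(1-\epsilon)\mathbf 1$ and $\pi_WK=(1-\epsilon)\pi_W$. By (7), the numbers $\tilde{\mathsf P}(w)=(1-\epsilon)^{1-|w|}C_{\mathsf P}(w)$ are consistent under summation over the first or last letter, and have total mass one. If they are nonnegative, they define a stationary law. Define $\tilde{\mathsf Q}$ likewise.

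On $\mathcal A^{\mathbb N}\times\mathcal A^{\mathbb N}$, let a new kernel shift both sequences with probability $1-\epsilon$, and otherwise redraw them from $\tilde{\mathsf P}\otimes\tilde{\mathsf Q}$. This kernel lies in $\mathcal D(\epsilon)$. Emit the first letter of either sequence. By (7), the two outputs have coefficients $C_{\mathsf P}$ and $C_{\mathsf Q}$. These determine the outputs by induction on word length. ∎

The inequalities in Theorem 6 survive limits, so the proof of Theorem 1 applies with $\mathcal D(\epsilon)$ in place of $\mathcal K(R_0,\lambda_0)$. If $P\in\mathcal D(\epsilon)$, a change is thus attributable exactly when some $C_{\mathsf Q}(w)$ is negative. In contrast to Section IV, the answer does not depend on the pre-change output.

## VI. Numerical Example

We compute one threshold exactly. On $\mathbb Z_3$, let $P$ move from $x$ to a uniform state other than $x$. Let $Q$ move to a uniform state other than $x+1$. With $s=(-1/2)^t$, each row of $P^t$ or $Q^t$ has density $1+2s$ at one state and $1-s$ at the other two, relative to the uniform law. Both chains therefore lie in $\mathcal K(2/3,1/2)$.

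For any coupling $\mu$, the two forbidden transitions coincide with probability
$$\sum_{x,y}\mu(x,y)\mu(x,y+1)\le\sum_x\frac13\Big(\sum_y\mu(x,y)\Big)^2=\frac19.$$
Hence $1-\omega_1\ge\frac13+\frac13-\frac19=\frac59$. By Lemma 1, the pair is not in $\mathcal J(R_0,1/2)$ when $R_0<10/9$.

For the product chain, four states have density $(1-s)^2$, and the other five have densities on the opposite side of $1$. So
$$d_{P\otimes Q}(t)=\tfrac49|s|(2-s)\le\tfrac{10}9\,2^{-t}.$$
With $\lambda_0=1/2$, the delay is therefore $\mathcal O(\log\psi)$ for $2/3\le R_0<10/9$, and at least $\psi-1$ for $R_0\ge10/9$.

## VII. Conclusion

A transition change can be told from an emission change exactly when no admissible hidden chain generates both outputs. An ergodicity bound alone can rule out such a chain, even when both models satisfy it. Within a fixed class, this ability is lost once the constant is doubled, and any slack in the rate allows a single hidden chain to generate the entire class.

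Our delay guarantees are at the order level. We give no efficient method for evaluating $\Delta_i$, and by Theorem 3, deciding maskability already includes a graph isomorphism problem. The exact value of $R^*$ remains open.

## Appendix

### A. Proposition 1 and Proof

The following is the bias argument of [1], written for a general order.

**Proposition 1.** *Suppose $\sum_{t\ge1}d_P(t)\le\Sigma$. Let $F$ be the empirical law of $n$ consecutive observation windows of length $i$. From every initial state,*
$$\mathbb E[D(F,\mathsf P_i)]\le2\sqrt{(i+\Sigma)/n}.$$

*Proof.* Let $\xi_s$ be the embedding of the window starting at $s$, minus the mean embedding of $\mathsf P_i$. Its squared Hilbert norm is at most $2$. As a function on $\mathcal A^i$, it takes values in $[-1,1]$. For $s'\ge s+i$, conditioning on $\mathcal F_{s+i-1}$ and using the reproducing property gives
$$|\mathbb E\langle\xi_s,\xi_{s'}\rangle|\le2d_P(s'-s-i+1).$$
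Summing over all pairs yields $n^2\,\mathbb E[D^2(F,\mathsf P_i)]\le2n(2i-1)+4n\Sigma$. Jensen's inequality completes the proof. ∎

### B. Proposition 2 and Proof

**Proposition 2.** *If $\Delta_i(\mathsf P_i,\mathsf Q_i)=0$ for every $i$, then $(\mathsf P,\mathsf Q)\in\mathcal J$.*

*Proof.* A diagonal argument gives triples $(W_n,W_n',W_n'')$, with $W_n\in\mathcal K(R_0,\lambda_0)$, whose output marginals converge weakly to those of $\mathsf P$ and $\mathsf Q$ at every order. Their state spaces $\mathcal X_n$ may differ.

Fix a free ultrafilter $\mathcal U$. Consider uniformly bounded sequences $(f_n)$ of complex measurable functions on $\mathcal X_n$, modulo those with $\lim_{\mathcal U}\|f_n\|_\infty=0$. They form a commutative unital $C^*$-algebra. Define
$$W(f_n)=(W_nf_n),\qquad\pi(f_n)=\lim_{\mathcal U}\pi_{W_n}(f_n).$$
For $g\in C(\mathcal A)$, define $W'g=(W_n'g)$ and $W''g=(W_n''g)$. All four maps are positive and unital, and $\pi W=\pi$.

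Take the smallest closed unital $*$-subalgebra that contains the ranges of $W',W''$ and is invariant under $W$. It is separable. By Gelfand's theorem it is isomorphic to $C(\mathcal X)$ for a compact metrizable $\mathcal X$. By the Riesz representation theorem, $W,W',W''$ are Markov kernels and $\pi$ is an invariant probability measure.

Any $f\in C(\mathcal X)$ with $0\le f\le1$ has a representative with $0\le f_n\le1$, obtained by taking real parts and truncating. Hence $\|W^tf-\pi f\|_\infty\le R_0\lambda_0^t$. Continuous functions with values in $[0,1]$ determine total variation on $\mathcal X$, so $W\in\mathcal K(R_0,\lambda_0)$.

Finally, for $g_1,\ldots,g_i\in C(\mathcal A)$, the moment
$$\pi\big(W'g_1\cdot W(W'g_2\cdots W(W'g_i))\big)$$
is the limit of the corresponding moments of $(W_n,W_n')$. Thus $(W,W')$ has output $\mathsf P$. Likewise, $(W,W'')$ has output $\mathsf Q$. ∎

### C. Proposition 3 and Proof

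**Proposition 3.** *Fix $j$ and a rational $\beta\in(0,1)$. Let $B=(B_1,\ldots,B_j)$ consist of independent uniform subsets of $[N]$ of size $\beta N$. Let $v$ be independent and uniform on $[N]^j$. Put $g(B,v)=\mathbf 1\{v_k\notin B_k\text{ for all }k\}$ and $p=(1-\beta)^j$. Then, as $N\to\infty$,*
$$\epsilon_N:=\sup_{|\phi|,|\chi|\le1}\big|\mathbb E[\phi(B)\chi(v)(g(B,v)-p)]\big|\to0.$$

*Proof.* Let $v'$ be an independent copy of $v$. The Cauchy–Schwarz inequality in $B$ gives
$$\epsilon_N^2\le\mathbb E_{v,v'}\big|\mathbb E_B[g(B,v)g(B,v')]-p^2\big|.$$
With probability at least $1-j/N$, we have $v_k\ne v_k'$ for all $k$. In that case,
$$\mathbb E_B[g(B,v)g(B,v')]=\Big((1-\beta)\frac{(1-\beta)N-1}{N-1}\Big)^j\to p^2.$$
The remaining cases contribute at most $j/N$. ∎

### D. Proposition 4 and Proof

**Proposition 4.** *Let $R\ge1$ and $P\in\mathcal K(R,\lambda)$. For each $n$, the rows of $P^n$ dominate a common nonnegative measure of mass at least $1-(2R)^{\lceil\log_2n\rceil}\lambda^{n-1}$.*

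*Proof.* We construct nonnegative measures $\eta_n$ with $\pi_P-P^n(x,\cdot)\le\eta_n$ for all $x$. Start with $\eta_1=\pi_P$.

Write the rowwise Jordan decompositions as $P^a-\Pi=A_+-A_-$ and $P^b-\Pi=B_+-B_-$. The rows of $A_-$ and $B_-$ are dominated by $\eta_a$ and $\eta_b$. The rows of $A_+$ and $B_+$ have mass at most $d_P(a)$ and $d_P(b)$. Since $P^{a+b}-\Pi=(P^a-\Pi)(P^b-\Pi)$,
$$\Pi-P^{a+b}\le A_+B_-+A_-B_+.$$
We may therefore take $\eta_{a+b}=d_P(a)\eta_b+\eta_aB_+$.

Put $M_n=|\eta_n|\lambda^{-n}$. Then $M_1=1/\lambda$ and $M_{a+b}\le R(M_a+M_b)$. Taking $a=\lceil n/2\rceil$ and $b=\lfloor n/2\rfloor$ gives $M_n\le\lambda^{-1}(2R)^{\lceil\log_2n\rceil}$ by induction. The required measure is $(\pi_P-\eta_n)_+$. ∎

### E. Proposition 5 and Proof

**Proposition 5.** *For every $L\ge2$ and $0<\lambda_1<1$, there is a bounded integer random variable $\Theta\ge L$ whose renewal probabilities satisfy $r_n=1/\mathbb E\Theta+\mathcal O(\lambda_1^n)$.*

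*Proof.* We use the classical generating function for permutations with no long cycles,
$$h(z)=\exp\Big(\sum_{k=1}^{L-1}\frac{z^k}k\Big)=\sum_{n\ge0}h_nz^n.$$
Its coefficients are nonnegative. The identity $(1-z)h'=(1-z^{L-1})h$ gives
$$n(h_n-h_{n-1})=-h_{n-L},$$
where $h_k=0$ for $k<0$. Thus $h_n=1$ for $0\le n<L$, and the sequence is nonincreasing.

The function $h$ is entire and has no zeros. For large $L'>L$, its truncation $\bar h(z)=\sum_{n<L'}h_nz^n$ therefore has no zeros in $|z|\le1/\lambda_1$. Define $\Theta$ by $\mathbb P(\Theta>n)=h_n\mathbf 1\{n<L'\}$. Then $L\le\Theta\le L'$, $\mathbb E\Theta=\bar h(1)$, and
$$\sum_{n\ge0}r_nz^n=\frac1{1-\mathbb Ez^\Theta}=\frac1{(1-z)\bar h(z)}.$$
After subtracting $1/((1-z)\bar h(1))$, this function is analytic in a neighborhood of $|z|\le1/\lambda_1$. Cauchy's estimate gives the claim. ∎
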